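\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Universal Approximation\\
for Input Convex Kolmogorov--Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the two universal approximation
theorems of Deschatre and Warin for piecewise linear input convex
Kolmogorov--Arnold networks (P1-ICKANs). One network serves for both theorems: an
affine layer followed by repetitions of a single elementary layer. Adapted grids can
be placed on its kinks. If its coefficients are rational, the kinks also lie on
uniform grids, so that no discretization error has to be estimated. As a complement,
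we show that uniform grids with three cells are enough.
\end{abstract}

\section{Introduction}

A Kolmogorov--Arnold network (KAN) \cite{liu} is a composition of layers in which
each output is a sum of functions of one input each. These functions are discretized
on grids, which have to cover the values produced by the previous layer. The P1-KAN
of \cite{warinP1} ensures this by passing a box from each layer to the next.
Deschatre and Warin \cite{DW} added convexity and monotonicity constraints, in the
manner of input convex neural networks (ICNNs) \cite{amos}, and showed that the
resulting P1-ICKAN approximates every Lipschitz convex function on $[0,1]^n$. The
grids may either be adapted, with a fixed number $P\ge2$ of cells, or be uniform,
with $P$ allowed to vary.

Results of this kind usually start from the classical approximation of a convex
function by a maximum of affine functions, or cuts \cite{balazs,warinGM}. The maximum
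is then computed by iterating $\max(u,v)=(u-v)^++v$, where $t^+=\max(t,0)$, as in
\cite{hanin} for ReLU networks and in \cite{chen} for ICNNs. Written in terms of
differences of consecutive cuts, this iteration is Lindley's recursion from queueing
theory \cite{lindley}. It appears in this form in \cite[Proposition~4.5]{park}, for
ICNNs in which every layer has access to the input. For KANs without shape
constraints, ReLU networks can be reproduced exactly on grids with two cells
\cite{wang}, and a fixed knot sequence gives universality \cite{ismailov}.

In a P1-ICKAN, only the first layer sees the input, the other layers cannot subtract,
and the endpoints of the grids are dictated by the network. The proof in \cite{DW},
the only earlier one we know of, handles this in three stages. It first treats two
cuts by listing the parameters of three layers. It then adds cuts by induction, each
time widening all existing layers to carry the new cut with both signs and appending
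two layers. For uniform grids, it finally moves each kink to a nearby vertex, which
creates an error to be followed through the network.

\medskip

We keep the cuts and the recursion, which are not ours, and replace these three
stages by two observations.
\begin{itemize}
\item If the first layer outputs the differences of consecutive cuts, every later
layer can be taken to be
\begin{equation}\label{eq:S}
S(z_1,z_2,\ldots,z_m)=(z_1^++z_2,\;z_3,\ldots,z_m).
\end{equation}
The network is thus given by one formula. No cut is duplicated and no layer is
rebuilt.
\item If the cuts have rational coefficients, each kink divides its interval in a
rational ratio. A common denominator $P$ puts all kinks on the uniform grids. The
same network therefore proves the second theorem, with no error analysis.
\end{itemize}

Section~\ref{sec:ICKAN} recalls the architecture and states the results.
Appendix~\ref{app:main} proves the two theorems of \cite{DW}, using no external
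result other than the separation of a point from a closed convex set.
Appendix~\ref{app:fixed}, which is not needed for these proofs, shows that $P$ can be
fixed in the uniform case too.

\section{ICKAN}\label{sec:ICKAN}

We describe the P1-ICKAN of \cite{DW} by the functions that it can place on its
edges, so that the proofs need not list parameters.

\subsection{Convex piecewise linear functions in 1D}

A grid with $P$ cells on $[a,b]$ is a set of vertices
$a=\hat x_0<\cdots<\hat x_P=b$. The \emph{uniform} grid is $\hat x_p=a+(b-a)p/P$. An
\emph{adapted} grid has cell lengths proportional to free positive parameters, so it
can be any grid with $P$ cells.

In \cite{DW}, a function on the grid is specified by its value $c$ at $a$ and by its
slope $\hat c+\sum_{i<p}d_i^+$ on the $p$th cell, with $c,\hat c,d_i\in\R$. That is,
\begin{equation}\label{eq:edge}
\phi(t)=c+\hat c\,(t-a)+\sum_{i=1}^{P-1}d_i^+\,(t-\hat x_i)^+ .
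\end{equation}
The slopes form an arbitrary non-decreasing sequence. Hence \eqref{eq:edge} gives
exactly the convex functions that are affine on each closed cell. Replacing $\hat c$
by $\hat c^+$ gives exactly those that are also non-decreasing.

\subsection{The ICKAN layers}

A P1-ICKAN is a composition
$K=\kappa^L\circ\cdots\circ\kappa^0:[0,1]^n\to\R$ of layers of the form
\[
\kappa^l(z)_k=\sum_j\phi_{l,k,j}(z_j).
\]
Layer $l$ is defined on a box $G^l=\prod_jG^l_j$, and each side $G^l_j$ carries one
grid with $P$ cells. The edge function $\phi_{l,k,j}$ is convex, affine on each cell
of the grid of $G^l_j$, and non-decreasing if $l\ge1$. The boxes are
$G^0=[0,1]^n$ and
\begin{equation}\label{eq:box}
G^{l+1}_k=\sum_j\phi_{l,k,j}(G^l_j)
=\Bigl[\,\sum_j\min_{G^l_j}\phi_{l,k,j},\ \sum_j\max_{G^l_j}\phi_{l,k,j}\Bigr].
\end{equation}
In \cite{DW}, the minima are taken over the vertices and the maxima over the two
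endpoints. This is the same thing for functions of the form \eqref{eq:edge}. Every
P1-ICKAN is convex and Lipschitz.

\begin{remark}\label{rem:order}
Formula \eqref{eq:box} involves neither $P$ nor the interior vertices. We may
therefore choose the edge functions first, as functions on $\R$, then compute the
boxes, and choose the grids last.
\end{remark}

\subsection{Convergence results}

In the three statements below, $f:[0,1]^n\to\R$ is any continuous convex function,
$\epsilon>0$ is arbitrary, and $\|\cdot\|_\infty$ is the sup norm on $[0,1]^n$. The
depth and the widths of the network may depend on $f$ and $\epsilon$.

\begin{theorem}\label{th:adapt}
For every $P\ge2$, there is a P1-ICKAN $K$ on adapted grids with $P$ cells such that
$\|f-K\|_\infty<\epsilon$.
\end{theorem}

\begin{theorem}\label{th:unif}
For some $P\ge2$, there is a P1-ICKAN $K$ on uniform grids with $P$ cells such that
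$\|f-K\|_\infty<\epsilon$.
\end{theorem}

For Lipschitz $f$, these are Theorems 2.1 and 2.2 of \cite{DW}. They are proved in
Appendices~\ref{app:adapt} and~\ref{app:unif}. The following refinement, proved in
Appendix~\ref{app:fixed}, is new to our knowledge.

\begin{theorem}\label{th:fixed}
For every $P\ge3$, there is a P1-ICKAN $K$ on uniform grids with $P$ cells such that
$\|f-K\|_\infty<\epsilon$.
\end{theorem}

\section{Conclusion}

Both universal approximation theorems for the P1-ICKAN follow from one exact
representation of a maximum of $N$ rational cuts. It has $N$ layers, against $2N-1$
for the construction in \cite{DW}. Moreover, universality requires neither adaptation
nor refinement of the grids once they have three cells. We have not treated uniform
grids with two cells, nor the cubic spline network of \cite{DW}.

\begin{thebibliography}{99}

\bibitem{amos}
B.~Amos, L.~Xu, and J.~Z. Kolter.
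Input convex neural networks.
In \emph{International Conference on Machine Learning}, PMLR 70, pages 146--155, 2017.

\bibitem{balazs}
G.~Bal\'azs, A.~Gy\"orgy, and C.~Szepesv\'ari.
Near-optimal max-affine estimators for convex regression.
In \emph{Artificial Intelligence and Statistics}, 2015.

\bibitem{chen}
Y.~Chen, Y.~Shi, and B.~Zhang.
Optimal control via neural networks: a convex approach.
arXiv:1805.11835, 2018.

\bibitem{DW}
T.~Deschatre and X.~Warin.
Input convex Kolmogorov Arnold networks.
arXiv:2505.21208, 2025.

\bibitem{hanin}
B.~Hanin.
Universal function approximation by deep neural nets with bounded width and ReLU
activations.
arXiv:1708.02691, 2017.

\bibitem{ismailov}
V.~E. Ismailov.
Necessary and sufficient conditions for universality of Kolmogorov--Arnold networks.
arXiv:2604.23765, 2026.

\bibitem{lindley}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48:277--289, 1952.

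\bibitem{liu}
Z.~Liu, Y.~Wang, S.~Vaidya, F.~Ruehle, J.~Halverson, M.~Solja\v{c}i\'c, T.~Y. Hou,
and M.~Tegmark.
KAN: Kolmogorov--Arnold networks.
In \emph{International Conference on Learning Representations}, 2025.

\bibitem{moore}
R.~E. Moore.
\emph{Interval Analysis}. Prentice-Hall, 1966.

\bibitem{park}
Y.~Park and Y.~Kim.
Structure-preserving neural approximation of convex, semiconvex, and quasiconvex
functions.
arXiv:2611.24325, 2026.

\bibitem{rock}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{wang}
Y.~Wang, J.~W. Siegel, Z.~Liu, and T.~Y. Hou.
On the expressiveness and spectral bias of KANs.
arXiv:2410.01803, 2024.

\bibitem{warinGM}
X.~Warin.
The GroupMax neural network approximation of convex functions.
arXiv:2206.06622, 2022.

\bibitem{warinP1}
X.~Warin.
P1-KAN: an effective Kolmogorov--Arnold network with application to hydraulic valley
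optimization.
arXiv:2410.03801, 2024.

\end{thebibliography}

\appendix

\section{Proof of Theorems \ref{th:adapt} and \ref{th:unif}}\label{app:main}

\subsection{Proof of Theorem \ref{th:adapt}}\label{app:adapt}

\paragraph{The cuts.}
Let $y\in[0,1]^n$. The point $(y,f(y)-\epsilon)$ lies outside the epigraph of $f$,
which is closed and convex, so a hyperplane separates them strictly
\cite[Section~11]{rock}. This hyperplane is not vertical, because $(y,f(y))$ is in
the epigraph. It is therefore the graph of an affine function $h$ with $h\le f$ on the
cube and $h(y)>f(y)-\epsilon$. By compactness, finitely many of the relatively open
sets $\{h>f-\epsilon\}$ cover the cube. Repeating a function if necessary, we obtain
affine functions $h_1,\ldots,h_N$, with $N\ge2$, such that
\begin{equation}\label{eq:cuts}
\|f-\max(h_1,\ldots,h_N)\|_\infty<\epsilon .
\end{equation}
This strict inequality survives small changes of the coefficients. So we may assume
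that the $h_i$ have rational coefficients and distinct nonzero gradients.

\paragraph{The network.}
Set $h_{N+1}=0$ and $f_i=\max(h_1,\ldots,h_i)$. With $S$ as in \eqref{eq:S}, define
\begin{equation}\label{eq:K}
D=(h_1-h_2,\;h_2-h_3,\;\ldots,\;h_N-h_{N+1}),\qquad
K=\underbrace{S\circ\cdots\circ S}_{N-1}\circ D .
\end{equation}
Since
\[
(f_i-h_{i+1})^++(h_{i+1}-h_{i+2})=f_{i+1}-h_{i+2},\qquad 1\le i<N,
\]
the first outputs of the successive layers are
$f_1-h_2,\ f_2-h_3,\ \ldots,\ f_N-h_{N+1}$. Hence $K=f_N$, and
$\|f-K\|_\infty<\epsilon$ by \eqref{eq:cuts}.

\paragraph{The grids.}
The layer $D$ has affine edge functions with rational coefficients (put each constant
term on the edge leaving $x_1$). The edge functions of $S$ are $0$, $t$ and $t^+$,
which are convex and non-decreasing. These edge functions determine the boxes through
\eqref{eq:box}. All sides have positive length, because no coordinate of $D$ is
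constant and every output of $S$ has an identity edge.

The only edges that are not affine are the $t^+$ applied to the first input of each
layer $S$. Write $G^l_1=[a_l,b_l]$ for $1\le l<N$. Then \eqref{eq:K} is a P1-ICKAN
for any choice of grids such that
\begin{equation}\label{eq:vertex}
0\text{ is a vertex of the grid of }[a_l,b_l]\text{ whenever }a_l<0<b_l .
\end{equation}
An adapted grid with $P\ge2$ cells can contain any prescribed interior point, so
\eqref{eq:vertex} can be met. \qed

\subsection{Proof of Theorem \ref{th:unif}}\label{app:unif}

Keep the network \eqref{eq:K}. Its edge functions are monotone and map $\Q$ into
$\Q$, so by \eqref{eq:box} all sides have rational endpoints. These endpoints do not
depend on $P$ (Remark~\ref{rem:order}). Let $P\ge2$ be a common denominator of the
numbers $-a_l/(b_l-a_l)$, $1\le l<N$. If $a_l<0<b_l$, then $-a_l/(b_l-a_l)=p/P$ for
an integer $0<p<P$, that is,
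\[
0=a_l+(b_l-a_l)\,p/P .
\]
The uniform grids thus satisfy \eqref{eq:vertex}. \qed

\begin{remark}
For the cuts $x_1$, $x_2$ and $1-x_1-x_2$ on $[0,1]^2$, the network is
\[
K(x)=\bigl((x_1-x_2)^++(x_1+2x_2-1)\bigr)^++(1-x_1-x_2).
\]
Here $G^1_1=[-1,1]$ and $G^2_1=[0,1]+[-1,2]=[-1,3]$. The kinks are at one half and
one quarter of these intervals, so $P=4$ works.
\end{remark}

\section{Proof of Theorem \ref{th:fixed}}\label{app:fixed}

Fix $P\ge3$. We enlarge the boxes of \eqref{eq:K} without changing its values. The
tool is the dependency effect of interval arithmetic \cite{moore}: a neuron can vanish
identically while the side that \eqref{eq:box} assigns to it has positive length.

Append the outputs $x_1$ and $-x_1$ to the layer $D$. Right after it, insert two
layers that copy the $N$ differences and compute, one after the other,
\[
u=x_1+(-x_1),\qquad v=\frac{(u-\tau)^+}{1-\tau},\qquad\text{where }\tau=1-\frac2P .
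\]
The neuron $u$ vanishes identically, and its side is $[0,1]+[-1,0]=[-1,1]$. The number
$\tau$ is a vertex of the uniform grid of $[-1,1]$, so the edge defining $v$ is
allowed. Since $0<\tau<1$, the neuron $v$ also vanishes identically, and its side is
$[0,1]$. Copy $u$ and $v$ by identity edges through all later layers except the last.
Copying preserves both values and sides.

Now treat the layers $S$ in order. Let $[a,b]$ be the side of the first input $z_1$ of
the current one, and take $R>0$ so large that
\[
\lambda=R+a\ge0\qquad\text{and}\qquad\mu=(P-2)R-a-b\ge0 .
\]
Just before this layer, insert one that replaces $z_1$ by $z_1+\lambda u+\mu v$ and
copies the other coordinates. Its edges are linear and non-decreasing, and it changes
no value. The side of the first input of $S$ becomes
\[
[a,b]+\lambda[-1,1]+\mu[0,1]=[-R,(P-1)R],
\]
whose uniform grid $-R,0,R,\ldots,(P-1)R$ contains $0$. Once all layers $S$ are
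treated, every kink is a vertex. The resulting network is a P1-ICKAN on uniform grids
with $P$ cells, and it still computes $f_N$. \qed

\end{document}
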